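\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=85pt]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rsn}{|||T|||^{\hat\delta}_{\mathcal H_\infty}}
\newcommand{\Hinf}{$\mathcal H_\infty$}

\title{An unconditional exponential lower bound for computing the robust strong H-infinity norm of delay differential algebraic systems with real-valued uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the worst-case cost of analysing a linear time-invariant system with discrete delays and constant, bounded, real-valued uncertainties. The known lower bounds for such problems are NP-hardness results, which exclude efficient algorithms only if $\mathrm P\neq\mathrm{NP}$. We show that delays and uncertainties together lead to intractability that can be proved outright. For one fixed vector of 83 algebraic delays, and a growing number of repeated scalar uncertainties, it is NEXP-hard to detect a loss of robust stability of an index-one delay differential algebraic system. The same holds for approximating its robust strong H-infinity norm within any constant factor. For systems without algebraic equations, deciding exactly whether this norm exceeds one is NEXP-hard. In the worst case all algorithms therefore need time $2^{\ell^c}$, and all efficiently checkable certificates need that length, where $\ell$ is the input length and $c>0$. If the characteristic function has modulus at least $2^{-2^\ell}$ on the imaginary axis, distinguishing norm at most one from norm at least two is NEXP-complete. Uncertain delays are treated as well. Independent delay intervals bring the last problem into PSPACE, while the exact norm test is undecidable if the same parameters affect delays and matrices.
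\end{abstract}

\section{Introduction}

We consider uncertain systems of the form
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
E\dot x(t)&=\textstyle\sum_{k=0}^K\tilde A_k(\delta)\,x(t-\tau_k)+\sum_{k=0}^K\tilde B_k(\delta)\,w(t-\tau_k),\\
z(t)&=\textstyle\sum_{k=0}^K\tilde C_k(\delta)\,x(t-\tau_k)+\sum_{k=0}^K\tilde D_k(\delta)\,w(t-\tau_k),
\end{aligned}\right.
\end{equation}
with $\tau_0=0$, positive delays $\vec\tau=(\tau_1,\dots,\tau_K)$ and $E=\operatorname{diag}(I,0)$. The system is called \emph{explicit} if $E=I$. Its matrices are affine functions, with rational coefficients, of real matrices $\delta=(\delta_1,\dots,\delta_L)$. These range over
\[
\hat\delta=\{\delta:\|\delta_l\|_F\le\bar\delta_l,\ l=1,\dots,L\},
\]
where the bounds $\bar\delta_l$ are rational. One uncertainty may occur in many places. This is the model of Appeltans and Michiels \cite{AM}. Our lower bounds use only scalar uncertainties, with $\hat\delta=[-1,1]^L$.

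For $\zeta\in\mathbb C^K$ put $A(\zeta;\delta)=\tilde A_0(\delta)+\sum_{k\ge1}\tilde A_k(\delta)\zeta_k$. Define $B$, $C$ and $D$ likewise, and partition these matrices in accordance with $E$. With $\zeta_k=e^{-s\tau_k}$, the characteristic function and the transfer function are
\[
\chi(s;\delta)=\det(sE-A),\qquad T(s;\delta)=C(sE-A)^{-1}B+D.
\]
At high frequencies $T$ approaches $T_a(\zeta;\delta)=D-C_2A_{22}^{-1}B_2$. We say that the system is of \emph{retarded type} if $A_{22}$ is invertible and independent of $\zeta$ for every $\delta\in\hat\delta$. The following assumption expresses that all realisations have index at most one and are strongly exponentially stable \cite{Michiels}.

\begin{assumption}\label{as:stable}
For every $\delta\in\hat\delta$, the matrix $A_{22}(\zeta;\delta)$ is invertible on the closed unit polydisc, and $\chi(\cdot;\delta)$ has no zero in the closed right half-plane.
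\end{assumption}

The \Hinf-norm can jump under arbitrarily small changes of the delays. The strong \Hinf-norm \cite{GM} is its upper limit under such changes. The maximum of the strong norm over $\hat\delta$ is the robust strong \Hinf-norm $\rsn$ introduced in \cite{AM}.

\begin{property}[{\cite[Proposition 4.3 and Theorem 4.5]{GM}, \cite{AM}}]\label{pr:norm}
Under Assumption~\ref{as:stable},
\[
\rsn=\max_{\delta\in\hat\delta}\ \max\Big\{\sup_{\omega\in\mathbb R}\sigma_1\big(T(\jmath\omega;\delta)\big),\ \max_{|\zeta_1|=\dots=|\zeta_K|=1}\sigma_1\big(T_a(\zeta;\delta)\big)\Big\}.
\]
\end{property}

In \cite{AM} this norm is identified with the reciprocal of a distance to instability. It is then computed by local optimisation over a pseudo-spectrum, truncated at a sufficiently high frequency. We ask what it costs to obtain an answer that is guaranteed to be correct. The following example indicates that the frequency range is an obstacle in its own right.

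\begin{example}\label{ex:lag}
The polynomial
\[
\vartheta(\delta)=(\delta_1-\tfrac12)^2+\sum_{l=1}^{L-1}(\delta_{l+1}-\delta_l^2)^2+\delta_L^2
\]
is positive on $[-1,1]^L$ and takes the value $2^{-2^L}$ there. The equations
\[
\dot x=x_a,\qquad 0=-\vartheta(\delta)x_a-x+w(t-1),\qquad z=x
\]
can be put in form \eqref{eq:sys} by introducing one algebraic variable for each multiplication by an uncertainty. The resulting system has $O(L)$ variables and small coefficients. Its transfer function is $e^{-s}/(1+\vartheta(\delta)s)$. Hence the number of turns that the phase makes within the bandwidth can be an integer with exponentially many digits. With several delays one obtains several such integers, and the uncertainties can impose polynomial equations on them.
\end{example}

Except in Section~\ref{sec:gen}, the delays are fixed. The input consists of the rational data of \eqref{eq:sys}, and $\ell$ denotes its length in bits. For upper bounds we use a very weak stability margin.

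\begin{assumption}\label{as:margin}
$|\chi(\jmath\omega;\delta)|\ge2^{-2^\ell}$ for all $\omega\in\mathbb R$ and $\delta\in\hat\delta$.
\end{assumption}

We study three problems. An algorithm only has to be correct on inputs that satisfy the stated conditions.
\begin{enumerate}
\item[(P1)] The system is explicit and satisfies Assumption~\ref{as:stable}. Is $\rsn>1$?
\item[(P2)] The system is of retarded type. Does some admissible realisation fail to be exponentially stable?
\item[(P3)] The system satisfies Assumptions~\ref{as:stable} and~\ref{as:margin}, and $\rsn\notin(1,2)$. Is $\rsn\ge2$?
\end{enumerate}
Our main result is that, for one particular vector of 83 algebraic delays, all three problems are hard for nondeterministic exponential time (NEXP). Moreover, (P3) is complete for this class. Since NEXP is known to be larger than NP, the resulting lower bounds need no complexity-theoretic conjecture. Without delays, each of the three questions is an existential sentence over the real numbers, and can be answered in polynomial space \cite{Canny}.

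Earlier lower bounds for robustness analysis fall into two groups. The first concerns real parameters in systems without delays. Robust stability and the structured singular value are NP-hard \cite{Nemirovskii,PR,BYDM}, and the latter is also NP-hard to approximate \cite{Fu}. The second concerns delays. Toker and \"Ozbay \cite{TO} proved NP-hardness of robust stability with respect to a growing number of uncertain delays. The recent results on output feedback design in \cite{Lofberg,ACNT} are NP-hardness results as well. Undecidability is known for time-varying uncertainty \cite{BT}, and deciding whether an exponential polynomial has real zeros has been linked to open problems in Diophantine approximation \cite{COW}. We know of no earlier unconditional super-polynomial lower bound for the analysis of systems with fixed delays and constant, bounded uncertainties.

The proof borrows several ideas. Coding sequences by the Chinese remainder theorem, and reading binomial coefficients from the digits of a power, come from the work on Hilbert's tenth problem \cite{DPR,Davis}. Combining congruences modulo high prime powers with a size condition goes back to Manders and Adleman \cite{MA}. Testing consistency by comparing multisets is familiar from memory checking \cite{BEGKN}. The arithmetic-geometric mean was used in \cite{ABKM} to obtain exponentially many digits from a short program, and rescaling by repeated squaring is standard in the existential theory of the reals \cite{SS}. The new steps are the verification of an exponentially long computation with a \emph{fixed} number of integer unknowns, each of only exponential length, and the encoding of these unknowns in a single frequency.

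Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:alg} gives the matching algorithm for (P3). Uncertain delays are the subject of Section~\ref{sec:gen}, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Constraint systems and tilings}\label{sec:prelim}

\subsection{Short descriptions of large numbers}

Put $R_q=2^{2^q}$. A quantity is \emph{singly bounded} if its modulus is at most $2^q$, and \emph{doubly bounded} if its modulus is at most $R_q$, where $q$ is a fixed polynomial in the length of the input under consideration. All indices of $R$ chosen below are such polynomials. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm that it induces.

\begin{definition}
A \emph{constraint system} is a finite list of equations and non-strict inequalities between integer polynomials. The polynomials are given by straight-line programs with the operations $+$, $-$ and $\times$.
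\end{definition}

By repeated squaring, a constraint system of polynomial size may contain the constants $R_q$ and powers with singly bounded exponents. Quotients and square roots are expressed with additional real unknowns.

\begin{lemma}\label{lem:quartic}
From a constraint system in unknowns $(y,\xi)$ one can compute in polynomial time a non-negative integer polynomial in unknowns $(y,\xi')$, of degree at most four, whose zero set has the same projection on $y$ as the solution set. One can in addition achieve either of the following.
\begin{enumerate}
\item[(a)] Doubly bounded solutions give doubly bounded zeros.
\item[(b)] For a given $q$, solutions with $\|y\|\le1$ and $\|\xi\|\le R_q$ give zeros with $\|(y,\xi')\|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce an unknown for every program line, and write each inequality $a\ge0$ as $a=b^2$. All equations are now at most quadratic. Each line at most squares a bound on the preceding values, so the sum of the squared residuals satisfies (a).

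For (b), let $R_k$ bound all unknowns of the quadratic equations for the solutions in question. Add the equations $2\gamma_0=1$ and $\gamma_{i+1}=\gamma_i^2$ for $i<k$, which force $\gamma_k=1/R_k$. In the other equations replace each unknown $a$ by $a'/\gamma_k$ and multiply by $\gamma_k^2$. Finally, recover $y$ by adding $y'=\gamma_ky$. The equations are still at most quadratic, and we again sum the squared residuals.
\end{proof}

\begin{lemma}\label{lem:chain}
For $\gamma\in[-1,1]^{k+1}$ let
\[
G_k(\gamma)=2^{2k+3}\Big((\gamma_0-\tfrac12)^2+\sum_{i<k}(\gamma_{i+1}-\gamma_i^2)^2\Big).
\]
Then $G_k$ vanishes at the point $\gamma_i=1/R_i$, and everywhere on the cube
\[
\tfrac12R_k^{-2}\le\gamma_k^2+G_k\le2R_k^{-2}+2G_k.
\]
\end{lemma}
\begin{proof}
Let $\eta^2$ be the sum in brackets, with $\eta\ge0$, and put $e_i=|\gamma_i-1/R_i|$. Then $e_0\le\eta$ and $e_{i+1}\le\eta+2e_i$. Hence $e_k\le2^{k+1}\eta$, that is, $2e_k^2\le G_k$. Now use $R_k^{-2}\le2\gamma_k^2+2e_k^2$ and $\gamma_k^2\le2R_k^{-2}+2e_k^2$.
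\end{proof}

We also need a simplified form of the bound of Jeronimo, Perrucci and Tsigaridas.

\begin{property}[\cite{JPT}]\label{pr:sep}
Let $n,d,H\ge2$. Consider a compact connected subset of $\mathbb R^n$ defined by at most $H$ polynomial equations and non-strict inequalities, and a polynomial $f$ that is positive on it. Suppose that all these polynomials have degree at most $d$ and integer coefficients of modulus at most $H$. Then $f\ge H^{-d^{cn}}$ on the set, where $c$ is an absolute constant.
\end{property}

In particular, $1/f$ is doubly bounded when $n$ and $d$ are polynomially bounded and $H$ is doubly bounded.

\subsection{A complete problem for NEXP}

NEXP is the class of problems that a nondeterministic Turing machine solves in singly bounded time. Hardness always refers to polynomial-time many-one reductions.

A \emph{tiling instance} consists of a list of tiles $0,\dots,n_T-1$, two sets $\mathcal H$ and $\mathcal V$ of ordered pairs of tiles, and an integer $W\ge2$ written in binary. We denote its length by $\ell_0$. A \emph{tiling} assigns a tile $t(i,j)$ to each cell of $(\mathbb Z/W\mathbb Z)^2$, uses tile $0$ at least once, and satisfies
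\[
\big(t(i,j),t(i+1,j)\big)\in\mathcal H,\qquad\big(t(i,j),t(i,j+1)\big)\in\mathcal V\qquad\text{for all }i,j.
\]

\begin{property}[{\cite[Theorem 6.1.2]{BGG}}]\label{pr:tiling}
Deciding whether a tiling exists is NEXP-complete.
\end{property}

In \cite{BGG} an initial word of tiles is prescribed instead of a single tile. To pass to the version above, add marked copies of the letters of this word, require each copy except the last to have the next one as its right neighbour, and let tile $0$ be the first copy.

\section{Relation between tilings and the robust strong \Hinf-norm}\label{sec:main}

Section~\ref{sec:tech} develops the arithmetic that is needed. In Section~\ref{sec:forty} a tiling is encoded in forty integers, and in Section~\ref{sec:freq} these integers are encoded in one frequency. Section~\ref{sec:thm} constructs the corresponding systems.

\subsection{Preliminary results}\label{sec:tech}

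Real unknowns will become uncertainties, whereas each integer unknown will require additional delays. We therefore use real unknowns freely and count the integer ones.

\begin{lemma}\label{lem:log}
For all sufficiently large $q$, a constraint system with $O(q)$ program lines and doubly bounded real unknowns defines a function $\Lambda_q$ such that $|\Lambda_q(t)-\frac2\pi\log t|\le1/R_q$ on $[1,2]$.
\end{lemma}
\begin{proof}
This is the arithmetic-geometric mean method \cite{Brent,BB}. Let
\[
a_0=1,\quad b_0=x,\quad a_{i+1}=(a_i+b_i)/2,\quad b_{i+1}=\sqrt{a_ib_i}.
\]
The common limit $\mathrm{AG}(x)$ lies in $[b_i,a_i]$. As $x\to0+$ it satisfies \cite{BB}
\[
1/\mathrm{AG}(x)=\tfrac2\pi\log(4/x)+O\big(x^2\log(1/x)\big).
\]
The ratios $r_i=b_i/a_i$ obey $r_{i+1}\ge\sqrt{r_i}$ and $1-r_{i+1}\le(1-r_i)^2$. For $x=1/(tR_q)$ this gives $r_{q+1}\ge\frac12$, and then $1-r_{2q+2}\le R_q^{-2}$. Consequently
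\[
1/a_{2q+2}=\tfrac2\pi\log(4tR_q)+O(R_q^{-2}\log R_q).
\]
Define $\Lambda_q(t)$ as $1/a_{2q+2}$ minus the value of this quantity at $t=1$.
\end{proof}

\begin{lemma}\label{lem:binom}
Let $k\ge1$ be a singly bounded integer, and let $X\ge2$ be an integer given by a program of polynomial length. For integers $0\le a\le X$, the number $\binom ak$ is defined by a constraint system of polynomial size with two additional integer unknowns. All its unknowns are doubly bounded.
\end{lemma}
\begin{proof}
Put $Y=32X^{k+1}$, $t_0=(1+1/Y)^a\in[1,2]$ and $I=\sum_{j\le k}\binom ajY^{k-j}$. Then $I\bmod Y=\binom ak$, and
\[
0\le Y^kt_0-I\le\sum_{j>k}X^jY^{k-j}\le\tfrac1{16}.
\]
Choose $q$ large enough for Lemma~\ref{lem:log}, with $R_q\ge16(1+X)Y^k$. For integer unknowns $b,b'$ and a real unknown $t$, impose
\[
1\le t\le2,\quad Y^kt=b'Y+b,\quad0\le b\le Y-1,\quad Y^k\big|\Lambda_q(t)-a\Lambda_q(1+1/Y)\big|\le\tfrac18.
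\]
The left side of the last inequality differs from $\frac2\pi Y^k|\log t-\log t_0|$ by at most $\frac1{16}$. On $[1,2]$ we have $\frac12|t-t_0|\le|\log t-\log t_0|\le|t-t_0|$. It follows that $t=I/Y^k$ gives a solution. Conversely, every solution satisfies $Y^k|t-t_0|\le3\pi/16$, and therefore $|b'Y+b-I|<1$. Thus $b=\binom ak$.
\end{proof}

The next lemma adds up exponentially many residues of an integer by means of one modular multiplication.

\begin{lemma}\label{lem:trace}
Let $N\ge2$, $g\ge1$ and $\kappa=2g^2$. Let $M$ be a product of distinct primes in $(N,2N]$, and put $Q=M^\kappa$. The conditions
\begin{equation}\label{eq:cdH}
\begin{gathered}
c\ge N+1,\qquad M\mid c,\qquad MQ\ \Big|\ \binom{c-N-1}{N},\\
MQ\mid cd-M,\qquad Q\mid2^gH-(M^{2g}-d^{2g})^g
\end{gathered}
\end{equation}
have an integer solution with $0\le c,d,H\le MQ+N$. For any integer solution define
\[
\tr(a)=\big\lceil2^g\,(aH\bmod Q)/Q\big\rceil,\qquad a\in\mathbb Z.
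\]
Then $\tr(a)=\sum_{p\mid M}(a\bmod p^\kappa)$ whenever this sum over the prime divisors of $M$ is less than $2^g$.
\end{lemma}
\begin{proof}
The case $M=1$ is trivial. Let $p$ be a prime divisor of $M$, and note that $p$ is odd and does not divide $N!$. If $p\mid c$, then $c-p$ is the only multiple of $p$ among $c-N-1,\dots,c-2N$. The divisibility conditions on $c$ therefore say that $c\equiv p\pmod{p^{\kappa+1}}$ for each $p$. Given this, the condition on $d$ says that $d\equiv M/p\pmod{p^\kappa}$. The last condition determines $H$ modulo $Q$. Existence now follows from the Chinese remainder theorem.

Put $\rho_p=2^{-g}(1-p^{-2g})^g$. The number
\[
Q\rho_p=2^{-g}\big(M^{2g}-(M/p)^{2g}\big)^g=(M/p)^\kappa\Big(\frac{p^{2g}-1}2\Big)^g
\]
is an integer multiple of $(M/p)^\kappa$, and it is congruent to $H$ modulo $p^\kappa$. With $a_p=a\bmod p^\kappa$ we thus have $aH\equiv\sum_pa_pQ\rho_p\pmod Q$. If $\sum_pa_p<2^g$, the right side lies in $[0,Q)$. Hence
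\[
2^g\,(aH\bmod Q)/Q=\sum_pa_p(1-p^{-2g})^g.
\]
This does not exceed $\sum_pa_p$, and falls short of it by at most $2^gg\,9^{-g}<1$.
\end{proof}

\begin{lemma}\label{lem:multi}
Let $N\ge2$ and $V\ge1$ be integers, and put $h=NV$. Consider two multisets of integers in $[0,V]$ with the same number of elements, at most $N+1$. If their sums of $h$-th powers agree, they are equal.
\end{lemma}
\begin{proof}
Remove the common elements. If anything remains, the largest remaining element $a$ is positive and occurs on one side only. The other side has a power sum of at most $(N+1)(a-1)^h$. This is less than $a^h$, because $(1+1/V)^h\ge2^N>N+1$.
\end{proof}

\subsection{Link between tilings and equations with forty integer unknowns}\label{sec:forty}

\begin{proposition}\label{prop:forty}
From a tiling instance one can compute in polynomial time an index $q$ and a non-negative integer polynomial $\Gamma(y,\xi)$ of degree at most four, where $y$ has forty components, with the following properties. If there is a tiling, then $\Gamma$ has a zero with $y\in\mathbb Z^{40}$ and $\|(y,\xi)\|\le R_q$. If there is no tiling, then $\Gamma$ has no real zero with $y\in\mathbb Z^{40}$.
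\end{proposition}
\begin{proof}
\emph{Records.} A label is a tuple $(t,t',t'',b,b')$ with $(t,t')\in\mathcal H$, $(t,t'')\in\mathcal V$ and $b,b'\in\{0,1\}$. It describes a tile, its two neighbours, and whether the steps to these neighbours wrap around. If there are no labels, take $\Gamma=1$. Otherwise number them $0,\dots,S-1$. A record is an integer triple $(i,j,\mu)$ with $0\le i,j<W$ and $0\le\mu<S$. The code
\[
\langle i,j,t\rangle=S!\,\big(t+n_T(i+W+3W(j+W))\big)
\]
is non-negative and injective for $-W\le i,j<2W$ and $0\le t<n_T$. For a record whose label is $(t,t',t'',b,b')$, set
\[
f_0=i+Wj,\quad f_1=\langle i,j,t\rangle,\quad f_2=\langle i+1-bW,j,t'\rangle,\quad f_3=\langle i,j+1-b'W,t''\rangle.
\]
Set $f_4=S!$ if $t=0$, and $f_4=0$ otherwise. By Lagrange interpolation in $\mu$, each of these five functions is given by an integer polynomial in $(i,j,\mu)$ of polynomial size. On records their values are less than $V=9\,S!\,n_TW^2$.

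Take $N=C_0W^3+S$, where the constant $C_0$ is so large that $(N,2N]$ contains at least $W^2$ primes. This is possible by Chebyshev's estimates. Put $h=NV$, $g=hV+N$ and $\kappa=2g^2$. These numbers are singly bounded, and $NV^h<2^g$.

\emph{Constraints.} We use non-negative integer unknowns $M,c,d,H$ and $u=(u_1,u_2,u_3)$, and write $Q=M^\kappa$. We require that all seven be at most $4^{N(\kappa+1)}+N$, that \eqref{eq:cdH} hold, and that
\begin{gather}
M\ge1,\qquad M\ \Big|\ \binom{2N}N,\qquad\gcd(M,N!)=1,\label{eq:M}\\
Q\ \Big|\ \binom{u_1}W,\qquad Q\ \Big|\ \binom{u_2}W,\qquad Q\ \Big|\ \prod_{\mu=0}^{S-1}(u_3-\mu),\label{eq:range}\\
\tr\big((f_0(u)+1)^h\big)=\tr\big(f_0(u)^h\big)+W^{2h},\label{eq:cells}\\
\tr\big(f_1(u)^h\big)=\tr\big(f_2(u)^h\big)=\tr\big(f_3(u)^h\big),\qquad\tr\big(f_4(u)\big)\ge1.\label{eq:match}
\end{gather}

\emph{A solution gives a tiling.} Condition \eqref{eq:M} says precisely that $M$ is a product of distinct primes in $(N,2N]$. These primes exceed $W$ and $S$. So \eqref{eq:range} says precisely that $u\bmod p^\kappa$ is a record for every $p\mid M$. By Lemma~\ref{lem:trace}, each trace is then the sum of the corresponding function over these records.

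Apply Lemma~\ref{lem:multi} to \eqref{eq:cells}. The values of $f_0+1$ together with $0$ form the same multiset as the values of $f_0$ together with $W^2$. Hence $f_0$ takes the value $0$ once and, by induction, each of the values $0,\dots,W^2-1$ once. Every cell $(i,j)$ therefore has exactly one record, and we place the tile $t$ of that record on it.

By \eqref{eq:match} and Lemma~\ref{lem:multi}, every value of $f_2$ is a value of $f_1$. Thus the right neighbour of each cell carries the tile $t'$ named in the label of that cell. In the same way its upper neighbour carries $t''$. The last inequality in \eqref{eq:match} shows that tile $0$ is used.

\emph{A tiling gives a solution.} Assign distinct primes in $(N,2N]$ to the cells, and let $M\le4^N$ be their product. Give each cell the record that describes it, with $b=1$ exactly when $i=W-1$ and $b'=1$ exactly when $j=W-1$. Choose $u\in[0,Q)^3$ with these residues, and choose $c,d,H$ by Lemma~\ref{lem:trace}. The multisets above coincide, so all conditions hold.

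\emph{Counting.} The factorial is obtained from J.~Robinson's identity $N!=\lfloor Z^N/\binom ZN\rfloor$ with $Z=(2N)^{N+1}+1$, see \cite{Davis}. The integer unknowns are then:
\begin{itemize}
\item the seven unknowns introduced above;
\item ten for the five binomial coefficients, by Lemma~\ref{lem:binom};
\item one for $N!$, and two for a B\'ezout identity between $M$ and $N!$;
\item eight quotients for the divisibilities in \eqref{eq:cdH}, \eqref{eq:M} and \eqref{eq:range};
\item twelve for the six traces, namely one quotient and one ceiling each.
\end{itemize}
These are forty in total. Remainders, floors and ceilings of integer quotients are all described by non-strict inequalities. We have thus obtained a constraint system of polynomial size, and the solution that comes from a tiling is doubly bounded. Lemma~\ref{lem:quartic}(a) completes the proof.
\end{proof}

\subsection{Link between the integer unknowns and the frequency}\label{sec:freq}

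By Rouch\'e's theorem, $x^{41}-3x^{40}-1$ has forty roots in the open unit disc. Its remaining root $\beta$ lies in $(3,4)$ and is irrational. Define
\begin{equation}\label{eq:delays}
v_j=\beta^{-j}\quad(j=1,\dots,41),\qquad\vec\tau^{\,\star}=(1,\,1\pm v_1,\,\dots,\,1\pm v_{41})\in(\mathbb R^+)^{83}.
\end{equation}
Let $\mathsf P$ be the integer matrix with $(\mathsf Py)_1=3y_1+y_{41}$ and $(\mathsf Py)_j=y_{j-1}$ for $j\ge2$. It has the above characteristic polynomial, and $\mathsf Pv=\beta v$. Its inverse is an integer matrix of norm $4$. Let $\tilde v$ be the left eigenvector for $\beta$ with $\tilde v^Tv=1$. As the other eigenvalues lie in the open unit disc, there is a fixed positive integer $\sigma$ such that
\begin{equation}\label{eq:pisot}
\|\mathsf P^J-\beta^Jv\tilde v^T\|\le2^{-J/\sigma}\qquad\text{for all sufficiently large }J.
\end{equation}
So $\mathsf P^J$ maps a large cube of integer vectors close to the line $\mathbb Rv$. Each of these vectors corresponds to a frequency at which all phases $\omega v_j$ are close to multiples of $2\pi$.

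We work with functions of the form
\begin{equation}\label{eq:form}
\Phi(\omega,\delta)=P_0(\omega^2,\delta)+\sum_j\Big(P_j(\omega^2,\delta)\cos(\omega v_j)+\tilde P_j(\omega^2,\delta)\,\omega\sin(\omega v_j)\Big),
\end{equation}
where the $P_j$ and $\tilde P_j$ are rational polynomials. Degrees of $\Phi$ refer to its polynomial factors.

\begin{proposition}\label{prop:freq}
From a tiling instance one can compute in polynomial time a rational polynomial $\vartheta(\delta)$ and a function $\Phi$ of form \eqref{eq:form}, of degree at most four in $\delta$ and in $\omega$, such that the following holds on $\mathbb R\times[-1,1]^L$.
\begin{enumerate}
\item[(i)] We have $0\le\Phi\le(1+\omega^2)^2$ and $0<\vartheta\le1$, and $1/\vartheta$ is doubly bounded. Moreover, $\Phi\ge\vartheta$ for $|\omega|\le\frac12$.
\item[(ii)] If there is no tiling, then $\Phi\ge\vartheta$ everywhere.
\item[(iii)] If there is a tiling, then at some point $\Phi=0$, $\omega\ge10$ and $8\vartheta\omega^2\le1/R_{\ell_0}$.
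\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Choice of scales.} Take $\Gamma$ and $q$ from Proposition~\ref{prop:forty}. If there is no tiling, then for every integer vector $y'$ with $\|y'\|\le R_q+1$ the polynomial $\Gamma(y,\xi)+\|y-y'\|_2^2$ is positive on the cube $\|(y,\xi)\|\le R_q$. Property~\ref{pr:sep} therefore gives a number $X=R_{q'}\ge R_q$, depending only on $\ell_0$, such that
\begin{equation}\label{eq:gap}
\text{if $\Gamma$ has a zero in this cube with $y$ within $1/X$ of $\mathbb Z^{40}$, then a tiling exists.}
\end{equation}
We may take $X$ larger than any given constant. Put $J=3\sigma2^{q'}$ and $\varepsilon=X^{-6\sigma-3}$. The right side of \eqref{eq:pisot} then equals $X^{-3}$, and $\|\mathsf P^{-J}\|\varepsilon\le X^{-3}$. Let $\mathsf p$ be a Taylor polynomial of $2\arctan$, of fixed degree, whose error on $[-1/X,1/X]$ is at most $\varepsilon$. It is applied to vectors componentwise.

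Consider the following constraints on real unknowns $r$, $u\in\mathbb R^{41}$, $\Omega$, $\varpi$, $y$ and $\xi$:
\begin{equation}\label{eq:sense}
\begin{gathered}
\Gamma(y,\xi)=0,\qquad\|(y,\xi)\|\le R_q,\qquad r\Omega=1,\qquad100\le\Omega^2\le\varepsilon^{-2},\\
\|u\|\le1/X,\qquad6\le\varpi\le7,\qquad\big\|\mathsf P^{-J}\big(\Omega v-\mathsf p(u)\big)-\varpi\,(1,y)\big\|\le X^{-3}.
\end{gathered}
\end{equation}
The vector $v$ is described by $\beta^{41}=3\beta^{40}+1$, $\beta\ge3$ and $v_j\beta^j=1$, and $\mathsf P^{-J}$ is obtained by repeated squaring. So \eqref{eq:sense} is a constraint system of polynomial size with doubly bounded solutions. Apply Lemma~\ref{lem:quartic}(b), retaining the unknowns $(r,u)$. This gives a polynomial $F(\delta)\ge0$ of degree at most four, where $r$ and $u$ are among the components of $\delta$. Define
\[
\Phi_0(\omega,\delta)=F(\delta)+(r^2\omega^2-1)^2+\sum_{j=1}^{41}\Big(r\omega\sin\frac{\omega v_j}2-u_j\cos\frac{\omega v_j}2\Big)^2.
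\]
By the double-angle formulas $\Phi_0$ has form \eqref{eq:form}. In particular, it is even in $\omega$.

\emph{Suppose that there is a tiling.} Take a zero of $\Gamma$ in the cube with integer $y$, and put
\[
n=\mathsf P^J(1,y),\qquad\omega=2\pi\beta^J\tilde v^T(1,y),\qquad\varphi=\omega v-2\pi n.
\]
By \eqref{eq:pisot}, $\|\varphi\|\le2\pi X^{-2}$. Since $\beta^J\le X^{6\sigma}$, we have $|\omega|\le1/\varepsilon$. Also $|\omega|\ge10$. Otherwise $n$ would belong to a fixed finite set of non-zero integer vectors and lie within $X^{-2}$ of $\mathbb Rv$, which is impossible for large $X$ because $\beta$ is irrational.

Set $\Omega=\omega$, $r=1/\omega$, $\varpi=2\pi$ and $u_j=\tan(\varphi_j/2)$. The vector in the last condition of \eqref{eq:sense} equals $\mathsf P^{-J}(\varphi-\mathsf p(u))$, so all conditions hold. Hence $\Phi_0$ has a zero with $\|\delta\|\le1$ and, by evenness, with $10\le\omega\le1/\varepsilon$.

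\emph{Suppose that there is no tiling.} Divide the unit cube into closed cubes of side $\varepsilon^4$. By Property~\ref{pr:sep} there is an index $k$ such that $F\ge1/R_k$ on each of them that contains no zero of $F$. Enlarge $k$ so that $R_k\ge\varepsilon^{-8}$ and $R_k^2\ge8R_{\ell_0}\varepsilon^{-2}$. We claim that $\Phi_0\ge1/R_k$ everywhere.

Assume that $\Phi_0(\omega,\delta)<1/R_k$. By evenness we may suppose that $r\omega\ge0$, so $|r\omega-1|\le\varepsilon^4$. By the choice of $k$, there is a solution $(r^*,u^*,\Omega,\varpi,y,\xi)$ of \eqref{eq:sense} with $\|(r,u)-(r^*,u^*)\|\le\varepsilon^4$. As $|r^*|\ge\varepsilon$, we find $|\omega|\le4/\varepsilon$ and
\[
|\omega-\Omega|=|\Omega|\,|r^*\omega-1|\le\varepsilon^{-1}(\varepsilon^4+4\varepsilon^3)\le\varepsilon.
\]
Furthermore,
\[
\Big|\sin\Big(\frac{\omega v_j}2-\arctan u_j^*\Big)\Big|\le\Big|\sin\frac{\omega v_j}2-u_j^*\cos\frac{\omega v_j}2\Big|\le3\varepsilon^4.
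\]
Consequently there are integers $n_j$ with
\begin{equation}\label{eq:phase}
|\omega v_j-2\arctan u_j^*-2\pi n_j|\le3\pi\varepsilon^4\le\varepsilon.
\end{equation}
Together these estimates give $\|\Omega v-\mathsf p(u^*)-2\pi n\|\le3\varepsilon$. The integer vector $y'=\mathsf P^{-J}n$ thus satisfies
\[
\|2\pi y'-\varpi\,(1,y)\|\le4X^{-3}.
\]
Since $6\le\varpi\le7$, the first component forces $y'_1=1$ and $|2\pi-\varpi|\le4X^{-3}$. The other components then give $2\pi|y'_{j+1}-y_j|\le4X^{-3}(1+X)$. So $y$ is within $1/X$ of $\mathbb Z^{40}$. This contradicts \eqref{eq:gap} and proves the claim.

\emph{Normalisation.} The index $k$ can be chosen from $\ell_0$ alone. Append the variables $\gamma$ of Lemma~\ref{lem:chain} to $\delta$, and put
\[
\Phi=\lambda(\Phi_0+G_k),\qquad\vartheta=\lambda'(\gamma_k^2+G_k).
\]
Using the sums of the moduli of the coefficients, choose rationals $0<\lambda\le1$ and $0<\lambda'\le\lambda/2$ such that $\Phi\le(1+\omega^2)^2$ and $\vartheta\le\lambda/2$. For $|\omega|\le\frac12$ we have $\Phi_0\ge(r^2\omega^2-1)^2\ge\frac9{16}$. Together with Lemma~\ref{lem:chain} this gives (i). Without a tiling, $\vartheta\le\lambda(R_k^{-2}+G_k)\le\Phi$, which is (ii). With a tiling, extend the zero found above by $\gamma_i=1/R_i$. There $\vartheta\le R_k^{-2}$, and (iii) follows.
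\end{proof}

\subsection{Main theoretical result}\label{sec:thm}

It remains to turn a function of form \eqref{eq:form} into the gain of a system.

\begin{lemma}\label{lem:real}
Let $\Psi$ have form \eqref{eq:form}, with any finite list of real numbers $v_j$, and degree at most $m\ge1$ in $\delta$ and in $\omega$. Let $\tau>\max_j|v_j|$. There is an explicit single-input single-output system \eqref{eq:sys} whose transfer function $T_\Psi$ satisfies
\[
|T_\Psi(\jmath\omega;\delta)|=\Big|1-\frac{\Psi(\omega,\delta)}{(1+\omega^2)^m}\Big|.
\]
Its delays are $\tau$ and $\tau\pm v_j$, and they act only on the input. All its characteristic roots equal $-1$, and its direct feed-through is $(-1)^mw(t-\tau)$. Its matrices do not depend on the $v_j$, and for fixed $m$ they are computable in polynomial time.
\end{lemma}
\begin{proof}
Obtain $\hat\Psi(s,\delta)$ from $\Psi$ by replacing $\omega^2$, $\cos(\omega v_j)$ and $\omega\sin(\omega v_j)$ by $-s^2$, $\cosh(sv_j)$ and $-s\sinh(sv_j)$. Then $\hat\Psi(\jmath\omega,\delta)=\Psi(\omega,\delta)$, so
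\[
T_\Psi(s;\delta)=e^{-s\tau}\,\frac{(1-s^2)^m-\hat\Psi(s,\delta)}{(1+s)^{2m}}
\]
has the stated modulus. Its first term is the delayed all-pass filter $e^{-s\tau}\big(\frac{1-s}{1+s}\big)^m$. The remainder is a rational linear combination of terms
\[
e^{-s\tau_k}\,\frac{s^i}{(1+s)^m}\prod_{\nu=1}^m\frac{a_\nu}{1+s},\qquad0\le i\le m,\quad a_\nu\in\{1,\delta_1,\dots,\delta_L\}.
\]
Each term is a cascade of an input delay, a fixed proper filter and $m$ lags of the form $\dot x=-x+a_\nu\cdot(\text{input})$. The parallel connection of all these systems is affine in $\delta$ and has the listed properties.
\end{proof}

\begin{theorem}\label{thm:main}
For the fixed delays $\vec\tau^{\,\star}$ in \eqref{eq:delays} and scalar uncertainties in $[-1,1]$, each of the problems (P1), (P2) and (P3) is NEXP-hard.

For (P1) this holds even if only the input is delayed and all characteristic roots equal $-1$. For (P3) it holds even for systems of retarded type whose norm is either at most $1$ or at least $2^{2^{\ell^c}}$, where $c>0$ is an absolute constant.
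\end{theorem}
\begin{proof}
By Property~\ref{pr:tiling} it suffices to reduce from the tiling problem. Take $\Phi$ and $\vartheta$ from Proposition~\ref{prop:freq}, and use Lemma~\ref{lem:real} with $m=4$ and $\tau=1$.

\emph{Problem (P1).} Take the system with transfer function $T_{\Phi-\vartheta}$. Its gain is $1-(\Phi-\vartheta)/(1+\omega^2)^4$, and the asymptotic term in Property~\ref{pr:norm} equals $1$. If there is no tiling, the norm is $1$ by (ii). If there is a tiling, the norm exceeds $1$ by (iii).

\emph{Problem (P3).} Add an uncertainty $\delta'\in[-1,1]$, put $\eta=\vartheta^4+\delta'^2$, and define
\begin{equation}\label{eq:loop}
\mathcal L(s)=\frac{T_\Phi(s)}{1+\vartheta^4s}\Big(\frac{1-\eta s}{1+\eta s}\Big)^3,\qquad T(s)=\frac{\vartheta^7}{16}\,\frac{\mathcal L(s)}{1-\mathcal L(s)}.
\end{equation}

We first realise $T$ in form \eqref{eq:sys}. Multiplication of a signal by $\eta$ or by a fixed power of $\vartheta$ is carried out by polynomially many algebraic equations, which are affine in the uncertainties and have a unit triangular matrix. A lag $1/(1+as)$ with $a\in\{\vartheta^4,\eta\}$ is realised as in Example~\ref{ex:lag}, and contributes $\pm(1+as)$ to the characteristic function. Each all-pass factor equals $2/(1+\eta s)-1$. Connect the lag $1/(1+\vartheta^4s)$, the system $T_\Phi$ and the three all-pass factors in series, in this order. Feed the sum of $w$ and the output of the series back to its input, and let $z$ be this output multiplied by $\vartheta^7/16$.

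The only delayed signal is the differential variable of the first lag, and the feedback loop passes through this variable. As $\vartheta$ and $\eta$ are positive, the algebraic equations determine the algebraic variables uniquely. The system is therefore of retarded type. We have $T_a=0$ and, for some integer $n_0$,
\begin{equation}\label{eq:chi}
\chi(s)=\pm(1+s)^{n_0}(1+\vartheta^4s)(1+\eta s)^3\big(1-\mathcal L(s)\big).
\end{equation}

Since $1-(1+x)^{-1/2}\ge\frac14\min\{1,x\}$ for $x\ge0$, we have
\begin{equation}\label{eq:defect}
1-|\mathcal L(\jmath\omega)|\ge\max\Big\{\frac{\Phi}{(1+\omega^2)^4},\ \frac14\min\{1,\vartheta^8\omega^2\}\Big\}.
\end{equation}
Use the first term and (i) for $|\omega|\le\frac12$, and the second term otherwise. This gives $1-|\mathcal L(\jmath\omega)|\ge\vartheta^8/16$ for every instance. On the closed right half-plane $\mathcal L$ is analytic and vanishes at infinity. The maximum principle and \eqref{eq:chi} thus give Assumption~\ref{as:stable}. Moreover $|\chi(\jmath\omega)|\ge\vartheta^8/16$, and the reciprocal of this bound is doubly bounded. Adding polynomially many decoupled states $\dot x=-x$ increases $\ell$ without decreasing $|\chi(\jmath\omega)|$. In this way we also obtain Assumption~\ref{as:margin}.

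Suppose that there is no tiling. For $\omega^2\le1/\vartheta$, the first term in \eqref{eq:defect} is at least $\vartheta^5/16$ by (ii). For $\omega^2\ge1/\vartheta$, the second is at least $\vartheta^7/4$. Hence $|T(\jmath\omega)|\le|\mathcal L(\jmath\omega)|<1$ for all frequencies and uncertainties, and $\rsn\le1$.

Suppose that there is a tiling, and take the point in (iii). There $|T_\Phi(\jmath\omega)|=1$. As $\delta'$ runs from $0$ to $1$, the number $\eta\omega$ runs from below $\frac1{10}$ to above $10$. The phase $-6\arctan(\eta\omega)$ of the all-pass factors therefore changes by more than $2\pi$. For some $\delta'$ we thus have $\mathcal L(\jmath\omega)=(1+\vartheta^8\omega^2)^{-1/2}$. Then $T(\jmath\omega)$ is real, and
\begin{equation}\label{eq:big}
T(\jmath\omega)=\frac{\vartheta^7/16}{\sqrt{1+\vartheta^8\omega^2}-1}\ge\frac1{8\vartheta\omega^2}\ge R_{\ell_0}.
\end{equation}
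Since $\ell$ is polynomially bounded in $\ell_0$, this proves the statement on (P3).

\emph{Problem (P2).} In the preceding system put $w=\delta''z$, with one more uncertainty $\delta''\in[-1,1]$. The system remains of retarded type, and $\chi$ is multiplied by $1-\delta''T(s)$. If there is no tiling, then $|T|<1$ on the closed right half-plane, so all realisations are exponentially stable. If there is a tiling, then $\delta''=1/T(\jmath\omega)$ is admissible by \eqref{eq:big}, and it produces the characteristic root $\jmath\omega$.
\end{proof}

\begin{corollary}\label{cor:time}
There is a constant $c>0$ such that, for the delays $\vec\tau^{\,\star}$ and each of (P1)--(P3), the following holds.
\begin{enumerate}
\item[(a)] No algorithm solves the problem in time $O(2^{\ell^c})$.
\item[(b)] Consider any sound and complete system of certificates for one of the two answers, in which checking takes time polynomial in the lengths of the input and the certificate. Then infinitely many inputs need certificates longer than $2^{\ell^c}$.
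\end{enumerate}
\end{corollary}
\begin{proof}
By the nondeterministic time hierarchy \cite{SFM}, some language in NEXP is not in $\mathrm{NTIME}(2^n)$. There is also a language in NEXP whose complement is not in $\mathrm{NTIME}(2^n)$. By diagonalisation, one example is the set of padded codes of nondeterministic machines that accept their own code, of length $n$, within $2^{2n}$ steps.

By Theorem~\ref{thm:main} both languages reduce to each of the problems, with $\ell\le n^{C_1}$ for some constant $C_1$ and all large $n$. Take $c=1/(2C_1)$. If (a) or (b) failed, one of the two answers could be recognised nondeterministically in time $2^{O(\ell^c)}\le2^{O(\sqrt n)}$. This contradicts the choice of one of the two languages.
\end{proof}

\begin{remark}
In the terminology of \cite{AM}, the systems constructed for (P1) have distance $1$ to a characteristic root chain crossing. The hard question is whether their distance to finite root crossing is finite. By contrast, comparing the asymptotic term in Property~\ref{pr:norm} with a rational number is an existential sentence over the reals. It is in PSPACE for any number of delays.
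\end{remark}

\section{A matching algorithm for approximating the norm}\label{sec:alg}

We now allow any fixed positive algebraic delays and uncertainty blocks of any size. Consider the following nondeterministic algorithm.
\begin{enumerate}
\item[STEP 0] Put $R=R_q$, where $q$ is a sufficiently large polynomial in $\ell$. Guess $\delta\in\hat\delta$ with entries in $R^{-2}\mathbb Z$.
\item[STEP 1] Guess $\vec\theta\in[0,7]^K$ on the same grid. Evaluate $\sigma_1(T_a(\zeta;\delta))$ at $\zeta_k=e^{\jmath\theta_k}$ with error at most $0.1$.
\item[STEP 2] Guess $\omega\in[-R,R]$ on the same grid. Evaluate $\sigma_1(T(\jmath\omega;\delta))$ with error at most $0.1$.
\item[STEP 3] Accept if one of the two values exceeds $1.5$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every fixed vector of positive algebraic delays, (P3) is in NEXP. For $\vec\tau^{\,\star}$ it is NEXP-complete.
\end{theorem}
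\begin{proof}
By Assumption~\ref{as:stable}, the polynomial $|\det A_{22}(\zeta;\delta)|^2$ is positive on the product of the torus and $\hat\delta$. Property~\ref{pr:sep} and Cramer's rule show that $A_{22}^{-1}$ is doubly bounded there. Eliminating the algebraic variables gives
\[
T=T_a+C'(\jmath\omega I-A')^{-1}B'
\]
with doubly bounded matrices $A'$, $B'$ and $C'$. So there is a doubly bounded $\Omega$ such that $\sigma_1(T-T_a)\le0.1$ for $|\omega|\ge\Omega$. For $|\omega|\le\Omega$, Assumption~\ref{as:margin} and Cramer's rule show that $(\jmath\omega E-A)^{-1}$ is doubly bounded. By the resolvent identity, $T_a$ as a function of $(\vec\theta,\delta)$, and $T$ as a function of $(\omega,\delta)\in[-\Omega,\Omega]\times\hat\delta$, have doubly bounded Lipschitz constants. Choose $R\ge10$ larger than $\Omega$ and these constants.

If $\rsn\ge2$, then by Property~\ref{pr:norm} one of these two functions has norm at least $1.9$ somewhere. Round all arguments towards zero to the grid. This keeps them admissible and leaves a norm of at least $1.8$, so some guess is accepted. If $\rsn\le1$, no guess is accepted.

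The guesses have exponentially many bits, and every matrix that must be inverted has a doubly bounded inverse. Exponentially many digits of working precision therefore suffice, and the running time is singly bounded. Hardness was shown in Theorem~\ref{thm:main}.
\end{proof}

\section{Generalisations}\label{sec:gen}

Bounded uncertainties on the delays are proposed in \cite[Section 5.1]{AM}. The norm is then also maximised over the admissible delays, and Assumptions~\ref{as:stable} and~\ref{as:margin} refer to all of them. The effect on the complexity depends on how these uncertainties enter.

\subsection{Independent uncertainties on all delays}

\begin{proposition}
Suppose that every delay varies over its own compact interval in $(0,\infty)$, independently of the other delays and of $\delta$. Let these intervals have positive lengths and rational endpoints that are part of the input. Then (P3) is in PSPACE.
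\end{proposition}
\begin{proof}
Let $\Omega_0$ be $7$ divided by the shortest length. This number is singly bounded. For $|\omega|\ge\Omega_0$, the vector $\zeta=(e^{-\jmath\omega\tau_k})_k$ ranges over the whole torus. In particular, the supremum of the gain over these frequencies dominates the asymptotic term in Property~\ref{pr:norm}. It exceeds $1.5$ if and only if there are $|\omega|\ge\Omega_0$, a point $\zeta$ on the torus, $\delta\in\hat\delta$ and complex vectors $x,w$ with
\[
\|w\|_2=1,\qquad(\jmath\omega E-A)x=Bw,\qquad\|Cx+Dw\|_2>1.5.
\]
For $|\omega|\le\Omega_0$ use the same conditions, with the delays as unknowns and with $\zeta_k$ replaced by an approximation of $e^{-\jmath\omega\tau_k}$ with error at most $1/R_q$. By Assumption~\ref{as:margin}, for a suitable polynomial $q$ the matrix stays invertible and the gain changes by at most $0.1$.

On a fixed interval, sine and cosine can be evaluated with error $1/R_q$ by a number of arithmetic operations and square roots that is polynomial in $q$ \cite{Brent,BB}. Scaling and squaring extends this to singly bounded arguments. So (P3) reduces to an existential sentence over the reals of polynomial length. Such sentences are decidable in polynomial space \cite{Canny}.
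\end{proof}

Thus, unless $\mathrm{PSPACE}=\mathrm{NEXP}$, a finite tolerance on every delay lowers the complexity of (P3), whereas the infinitesimal tolerance built into the strong norm leaves it NEXP-complete.

\subsection{Uncertainties shared by delays and matrices}

If the delays are affine functions of the uncertainties that also enter the matrices, the integers that can be encoded are no longer bounded. We use sines to detect integers, as Richardson did \cite{Richardson}.

\begin{proposition}
If the delays may be affine functions of $\delta$ with rational coefficients, then (P1) is undecidable. This holds for $13$ scalar uncertainties in $[-1,1]$ and $25$ input delays with values in $[1,3]$.
\end{proposition}
\begin{proof}
No algorithm decides whether an integer polynomial in eleven variables has an integer zero \cite{Sun}. Given such a polynomial of degree $d\ge1$, let $f(x_0,\dots,x_{11})$ be its homogenisation. Let $C_f$ be $d$ times the sum of the moduli of its coefficients. For $\delta=(\delta_0,\dots,\delta_{12})$ put
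\[
\Phi=f(\delta_0,\dots,\delta_{11})^2+(\omega^2\delta_0^2-40-\delta_{12})^2+\sum_{j=0}^{11}\sin^2\frac{\omega\delta_j}2.
\]
If $f(y)=0$ for an integer vector with $y_0=1$, then $\Phi$ vanishes at $\omega=2\pi\|y\|$, $\delta_j=y_j/\|y\|$ for $j\le11$, and $\delta_{12}=4\pi^2-40$.

Suppose that there is no such vector, and that $\Phi=\varepsilon^2$ with $0\le\varepsilon<0.1$. Then each $x_j=\omega\delta_j/(2\pi)$, $j\le11$, lies within $\varepsilon/2$ of an integer $y_j$. From $38<\omega^2\delta_0^2<42$ we get $y_0=\pm1$ and $|\omega|>6$. Therefore
\[
1\le|f(y)|\le|f(x)|+C_f|\omega|^{d-1}\varepsilon\le(1+C_f)|\omega|^d\varepsilon.
\]
It follows that $\Psi=(1+\omega^2)^d\Phi-(10+C_f)^{-2}$ takes a negative value if and only if the given polynomial has an integer zero.

The function $\Psi$ has form \eqref{eq:form} with $v_j=\delta_j$ for $j=0,\dots,11$. Let $m$ bound its degrees, and multiply it by a positive rational so that $|\Psi|\le(1+\omega^2)^m$. Lemma~\ref{lem:real} with $\tau=2$ gives a system whose robust strong norm exceeds $1$ exactly when $\Psi$ takes a negative value.
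\end{proof}

\begin{remark}
In this model Theorem~\ref{thm:main} holds with rational data only. In the proof of Proposition~\ref{prop:freq}, retain $v$ among the components of $\delta$, use these components in the trigonometric terms of $\Phi_0$, and take the delays $2$ and $2\pm v_j$. The only change in the estimates is an additional error $|\omega|\,|v_j-\beta^{-j}|\le4\varepsilon^3$ in \eqref{eq:phase}, which keeps the total below $\varepsilon$.
\end{remark}

\section{Conclusion}\label{sec:concl}

A fixed set of delays, combined with bounded real parameters, lets a single frequency encode an exponentially long computation. As a result, robust stability of delay differential algebraic systems and approximation of their robust strong \Hinf-norm are provably intractable, and so is the exact norm test for explicit systems. The obstruction also applies to certificates: no complete robust stability criterion for this class can have short, efficiently checkable proofs. Under Assumption~\ref{as:margin}, the gap problem (P3) is NEXP-complete for these delays.

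These are worst-case statements. The systems that we construct have many repeated uncertainties, incommensurate delays and doubly exponentially high critical frequencies, so the results do not conflict with the good behaviour of local methods on moderately conditioned models. For explicit systems we have proved hardness of the exact test only. We have not determined the smallest number of delays for which Theorem~\ref{thm:main} holds, and we give no upper bound for (P1) or (P2).

\end{document}
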